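# Relaxation in place of the spectral radius: exact step-size ranges for the split common fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether under-relaxation alone can remove the spectral radius restriction on the constant step-size of the viscosity method for solvable split common fixed point problems. For relaxation parameters tending to a limit in $[0,1)$, we determine the admissible step-sizes, up to boundary cases, for three scales of demicontractive operators satisfying the usual demiclosedness condition. With suitably vanishing relaxation, every step-size gives strong convergence in two situations: the operator on the range side is a proximity operator and the other is directed, or the operator on the domain side is a proximity operator and the other is nonexpansive. We also consider forward–backward splitting for a solvable inclusion with a $\beta$-cocoercive operator, step $\mu$ and relaxation $w\in(0,1)$. It converges weakly whenever $w\mu<2\beta$, provided that one of its two operators is a subdifferential. Validity of this range for all choices of the other operator characterizes subdifferentials.

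*Keywords:* Split inverse problem; Viscosity method; Under-relaxation; Demicontractive operator; Forward–backward splitting; Gap function

## 1. Introduction

In what follows $\mathcal H$, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator, and let $T$ and $S$ be self-mappings of $\mathcal H_1$ and $\mathcal H_2$. The *split common fixed point problem* (Censor & Segal, 2009) is to

$$\text{find a point of }\ \Gamma:=\{x\in \mathrm{Fix}(T):\ Ax\in\mathrm{Fix}(S)\}.\tag{1.1}$$

We assume that $\Gamma\neq\emptyset$. Usually $T$ and $S$ are metric projections, or are firmly nonexpansive ($\mathcal E_{FN}$), directed ($\mathcal E_{FQ}$), nonexpansive ($\mathcal E_N$) or quasi-nonexpansive ($\mathcal E_Q$); see Section 2.1.

The algorithms of Byrne (2002) and Censor and Segal (2009) iterate the operator

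$$U=T\circ\big(I-\mu A^*(I-S)A\big),$$

with $0<\mu<2/|A^*A|$. For quasi-nonexpansive $T$ and $S$, Zhao and He (2012) studied the relaxed viscosity iteration

$$x_{n+1}=\alpha_nCx_n+(1-\alpha_n)\big((1-w_n)x_n+w_nUx_n\big),\tag{1.2}$$

where $C$ is a strict contraction. They proved strong convergence for $\mu<1/|A^*A|$ and $(w_n)$ eventually in a compact subset of $(0,1/2)$. Maingé (2014) pointed out that $1/2$ can be raised to $1$. He also removed the spectral radius $|A^*A|$ from the requirements, by passing to a variant of (1.2) with variable step-sizes. For projections, such step-sizes appear in López, Martín-Márquez, Wang, and Xu (2012).

Maingé's two improvements concern $w_n$ and $\mu$ separately. They suggest a question about the original iteration: *can one keep the operator $U$ fixed, with an arbitrary $\mu$, and let the relaxation parameter take the place of the spectral radius?*

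The answer depends on the classes of $T$ and $S$, and it is not symmetric in the two operators. Suppose that $w_n\to w\in[0,1)$, $\alpha_n/w_n\to0$, $\sum\alpha_n=\infty$, and that $I-T$ and $I-S$ are demiclosed. Table 1 gives the critical value of $\mu|A^*A|$. Below it, (1.2) always converges strongly. Above it, convergence can fail.

**Table 1.** Critical values of $\mu|A^*A|$, with $1/0=\infty$.

| | $S$ projection | $S\in\mathcal E_{FN}$ | $S\in\mathcal E_{FQ}$ | $S\in\mathcal E_N$ | $S\in\mathcal E_Q$ |
|---|---|---|---|---|---|
| $T$ projection | $2/w$ | $2/w$ | $4-2w$ | $1/w$ | $2-w$ |
| $T\in\mathcal E_{FN}$ or $\mathcal E_{FQ}$ | $2/w$ | $4-2w$ | $4-2w$ | $2-w$ | $2-w$ |
| $T\in\mathcal E_N$ or $\mathcal E_Q$ | $2$ | $2$ | $2$ | $1$ | $1$ |

The table is a special case of Theorems 2.1 and 2.2, which cover all demicontractivity constants. Projections may be replaced by proximity operators throughout.

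The unbounded entries have a consequence beyond (1.1). Consider the relaxed forward–backward iteration

$$x_{n+1}=(1-w)x_n+w(I+\mu M)^{-1}(x_n-\mu Bx_n),\qquad 0<w<1,\tag{1.3}$$

where $M$ is maximal monotone, $B$ is $\beta$-cocoercive and $M+B$ has a zero. Its known range of convergence is $\mu<(4-2w)\beta$ (Latafat & Patrinos, 2017; Giselsson, 2021). When *both* operators are subdifferentials, $\mu<2\beta/w$ suffices (Salzo, 2017). We prove that this larger range holds as soon as *either* operator is a subdifferential, although there is then in general no objective function to decrease. Conversely, every $M$ or $B$ that is not a subdifferential produces periodic orbits in this range, for a suitable choice of the other operator (Section 5).

**Remark 1.1.** The sufficiency of the bounded entries of Table 1 rests on known composition estimates (Bartz, Dao, & Phan, 2022; Cegielski, 2024), and our linear counterexamples are of a standard kind. To our knowledge, the new results are the larger range when only one operator derives from a potential, its failure when $T$ is a projection and $S$ is merely directed, and the characterization of subdifferentials.

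In continuous time, arbitrary step-sizes were allowed for gradient projection by Bolte (2003). Abbas and Attouch (2015) treated $M=\partial g$, with $\mu<4\beta$ unless $B$ is a gradient. Theorem 5.1 removes that restriction. Enlarged parameter ranges for subdifferentials have also been studied for Douglas–Rachford splitting; see Santamaria (2026) and the discussion in Briceño-Arias, Roldán, and Taylor (2026).

## 2. Framework and main results

### 2.1. Three scales of operators

**Definition 2.1.** Let $\kappa>0$, let $W:\mathcal H\to\mathcal H$ have a fixed point, and put $R=I-W$.

- (d1) $W\in\mathcal D(\kappa)$ if $\langle Rx,x-q\rangle\ge|Rx|^2/\kappa$ for all $x\in\mathcal H$ and $q\in\mathrm{Fix}(W)$, and $R$ is demiclosed: $x_j\rightharpoonup x$ and $Rx_j\to0$ imply $Rx=0$.
- (d2) $W\in\mathcal C(\kappa)$ if $R$ is $(1/\kappa)$-cocoercive, that is, $\langle Rx-Ry,x-y\rangle\ge|Rx-Ry|^2/\kappa$ for all $x,y$.
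- (d3) $W\in\mathcal P(\kappa)$ if $R$ is $\kappa$-Lipschitz and is the gradient of a convex function $m_W$. We normalize $\min m_W=0$, so that $m_W$ vanishes exactly on $\mathrm{Fix}(W)$.

**Remark 2.1.** The Baillon–Haddad theorem and the demiclosedness principle give $\mathcal P(\kappa)\subset\mathcal C(\kappa)\subset\mathcal D(\kappa)$. For these and other standard facts on monotone operators, see Bauschke and Combettes (2017).

The inequality in (d1) is $\eta$-demicontractivity with $\eta=1-2/\kappa$. Thus $\mathcal D(1)$ and $\mathcal D(2)$ correspond to $\mathcal E_{FQ}$ and $\mathcal E_Q$, while $\mathcal C(1)$ and $\mathcal C(2)$ correspond to $\mathcal E_{FN}$ and $\mathcal E_N$. The class $\mathcal P(1)$ consists of the proximity operators having a fixed point. For the projection $W=P_K$ one has $m_W=\frac12\mathrm{dist}(\cdot,K)^2$.

### 2.2. The conditions on the parameters

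Let $T\in\mathcal D(\lambda)$, $S\in\mathcal D(\kappa)$ and $\mu>0$, and let $C$ be a contraction with modulus $\rho<1$. The fixed point set in (d1) is the intersection, over $x$, of the closed convex sets $\{q:\langle Rx,x-q\rangle\ge|Rx|^2/\kappa\}$. Hence $\Gamma$ is closed and convex, and there is a unique point $x^*$ with $x^*=P_\Gamma Cx^*$.

We assume that

$$\alpha_n,w_n\in(0,1),\qquad \sum_n\alpha_n=\infty,\qquad \frac{\alpha_n}{w_n}\to0,\qquad w:=\limsup_n w_n<1.\tag{2.1}$$

When $\liminf w_n>0$, the third condition just says that $\alpha_n\to0$. Set

$$\gamma=\kappa\mu|A^*A|,$$

and consider the two conditions

$$w\gamma<2,\qquad w\lambda<2,\qquad \gamma\lambda<\gamma+\lambda,\tag{A}$$

$$w\gamma<2,\qquad w\lambda<2,\qquad \gamma\lambda(1-w)^2<(2-w\gamma)(2-w\lambda).\tag{B}$$

Condition (A) is the one dictated by linear problems on the real line. Condition (B) is stronger. For $\lambda=1$ they read $\gamma<2/w$ and $\gamma<4-2w$, respectively. For $\lambda=2$ both read $\gamma<2$.

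### 2.3. Statement of the results

**Theorem 2.1.** *Assume (2.1) and one of the following:*

- *(a) $T\in\mathcal D(\lambda)$, $S\in\mathcal P(\kappa)$, and (A) holds;*
- *(b) $T\in\mathcal P(\lambda)$, $S\in\mathcal C(\kappa)$, and (A) holds;*
- *(c) $T\in\mathcal D(\lambda)$, $S\in\mathcal D(\kappa)$, and (B) holds.*

*Then every sequence generated by (1.2) converges strongly to $x^*$. If (2.1) is replaced by $\alpha_n\equiv0$ and $w_n\equiv w\in(0,1)$, the sequence converges weakly to a point of $\Gamma$.*

**Theorem 2.2.** *Prescribe positive values of $\mu,\kappa,\lambda,|A|$, and sequences satisfying (2.1) with $w_n\to w$. In each case below there are a problem (1.1) in dimension at most two with $\Gamma=\{0\}$, a constant map $C$, an index $n_0$, and an orbit $(x_n)_{n\ge n_0}$ of (1.2) that stays bounded away from $0$.*

- *(i) If an inequality in (A) is strictly reversed, one can take $T\in\mathcal P(\lambda)$ and $S\in\mathcal P(\kappa)$.*
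- *(ii) If an inequality in (B) is strictly reversed, one can take $T\in\mathcal C(\lambda)$ and $S\in\mathcal C(\kappa)$.*
- *(iii) If an inequality in (B) is strictly reversed, one can also take $T\in\mathcal P(\lambda)$ and $S\in\mathcal D(\kappa)$.*

*Whenever an operator is asserted to be in $\mathcal P(1)$, it can be chosen to be a metric projection.*

These theorems determine the range of convergence, apart from its boundary, for all nine pairs of scales. Table 1 is obtained by taking $\kappa,\lambda\in\{1,2\}$. For $w=0$ and $\lambda=1$, condition (A) always holds, which gives the following result.

**Corollary 2.1.** *Suppose that $S$ is a proximity operator and $T$ is directed with $I-T$ demiclosed, or that $T$ is a proximity operator and $S$ is nonexpansive. Take $\alpha_n=(n+2)^{-1}$ and $w_n=(n+2)^{-1/2}$. Then (1.2) converges strongly to $x^*$ for every $\mu>0$.*

## 3. Convergence analysis

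### 3.1. Preliminary estimates

Conditions (A) and (B) are open. Throughout this section we therefore replace $\gamma$ by a slightly larger number, still denoted by $\gamma$, and fix $\bar w\in(w,1)$, so that the assumed condition holds for $(\gamma,\lambda,\bar w)$. The letters $c,K$ denote positive constants that may change from line to line.

Put $G=\mu A^*(I-S)A$. With a point $x\in\mathcal H_1$ we associate

$$a=Gx,\qquad z=x-a,\qquad v=z-Tz,\qquad d=Ux-x=-(a+v),$$

and the residuals

$$s=|(I-S)Ax|,\qquad r(x)=(s^2+|v|^2)^{1/2}.$$

By (d1), for $p\in\Gamma$,

$$|a|+|d|\le Kr(x),\qquad r(x)\le K|x-p|.\tag{3.1}$$

Define also $\delta=1/\gamma+1/\lambda-1$, which is positive under (A), and

$$q_t(a,v)=\frac{|a|^2}{\gamma}+\frac{|v|^2}{\lambda}+\langle a,v\rangle-\frac t2|a+v|^2.$$

Eliminating $a$, or $v$, gives

$$q_t(a,v)=\delta|v|^2+\Big(\frac1\gamma-\frac t2\Big)|d|^2-\Big(1-\frac2\gamma\Big)\langle v,d\rangle,\tag{3.2}$$

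$$q_t(a,v)=\delta|a|^2+\Big(\frac1\lambda-\frac t2\Big)|d|^2-\Big(1-\frac2\lambda\Big)\langle a,d\rangle.\tag{3.3}$$

**Lemma 3.1.** *There is $c_0>0$ such that, for $x\in\mathcal H_1$, $p\in\Gamma$ and $t\ge0$,*

$$\tfrac12|x+td-p|^2-\tfrac12|x-p|^2\le-t\big(c_0s^2+q_t(a,v)\big).\tag{3.4}$$

**Proof.** We have $\langle a,x-p\rangle\ge\mu s^2/\kappa$ and $|a|^2\le\mu^2|A|^2s^2$. Since now $\gamma>\kappa\mu|A|^2$, there is $c_0>0$ with

$$\langle a,x-p\rangle\ge|a|^2/\gamma+c_0s^2.\tag{3.5}$$

Moreover $\langle v,x-p\rangle=\langle v,z-p\rangle+\langle v,a\rangle\ge|v|^2/\lambda+\langle a,v\rangle$. Add the two inequalities and expand the left side of (3.4). ∎

### 3.2. A corrected distance

Outside (B), the distance to a solution can increase. We correct it by a term that compensates for the last inner product in (3.2) or (3.3).

**Lemma 3.2.** *Under (a), (b) or (c), there is a function $E:\mathcal H_1\to\mathbb R$ such that, for every $p\in\Gamma$, the function $V_p=\frac12|\cdot-p|^2+E$ satisfies*

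$$c|x-p|^2\le V_p(x)\le K|x-p|^2,\tag{3.6}$$

$$V_p(x+td)\le V_p(x)-c\,t\,r(x)^2\qquad(0<t\le\bar w).\tag{3.7}$$

*Moreover, for all $x,x',x''$,*

$$|E(x')-E(x'')|\le K\big(r(x)+|x'-x|+|x''-x|\big)|x'-x''|.\tag{3.8}$$

**Proof.** Condition (B) says that $q_{\bar w}$ is positive definite. Since $q_t\ge q_{\bar w}$, Lemma 3.1 then allows us to take $E=0$. If (A) holds and $\gamma,\lambda\le2$, then (B) holds too. Indeed,

$$2-\bar w\gamma\ge\gamma(1-\bar w),\qquad 2-\bar w\lambda\ge\lambda(1-\bar w),$$

and one of these inequalities is strict because $\delta>0$. It remains to treat (a) and (b) when $\gamma>2$ or $\lambda>2$.

We first define an auxiliary function $F$. Below, $\Delta$ denotes the increment of a function from $x$ to $x+td$.

Under (a), put $F(x)=\mu\,m_S(Ax)$. This function is convex with $\gamma$-Lipschitz gradient $G$. Hence $0\le F(x)\le\frac\gamma2|x-p|^2$ and

$$t\langle a,d\rangle\le\Delta F\le t\langle a,d\rangle+\tfrac12\gamma t^2|d|^2.\tag{3.9}$$

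Under (b), put

$$F(x)=\tfrac12|Gx|^2-m_T(x-Gx).\tag{3.10}$$

The operator $G$ is now $(1/\gamma)$-cocoercive. Thus $b=t^{-1}(G(x+td)-Gx)$ satisfies

$$|b|^2/\gamma\le\langle b,d\rangle\le\gamma|d|^2.\tag{3.11}$$

The argument of $m_T$ moves from $z$ to $z+t(d-b)$, and $\nabla m_T(z)=v$. So $m_T$ changes by $t\langle v,d-b\rangle+\varrho$, where $0\le\varrho\le\frac12\lambda t^2|d-b|^2$. The first term of (3.10) changes by $t\langle a,b\rangle+\frac12t^2|b|^2$. Using $a+v=-d$, we obtain

$$\Delta F=-t\langle v,d\rangle-t\langle b,d\rangle+\tfrac12t^2|b|^2-\varrho.\tag{3.12}$$

In both situations $|F(x)|\le K|x-p|^2$, and $F$ satisfies (3.8). Under (a), the latter follows from $|Gx'|\le|a|+\gamma|x'-x|$. Under (b), it follows from the same bound, the Lipschitz continuity of $G$, and $|\nabla m_T(z')|\le|v|+\lambda|z'-z|$. We shall take $E$ to be a multiple of $F$. Hence only (3.7) and the lower bound in (3.6) remain to be checked.

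*Case 1: $\gamma>2$.* Put $\theta=1-2/\gamma>0$ and $E=\theta F$. Since $\gamma t<2$, we have

$$\Delta F\le-t\langle v,d\rangle.$$

Under (a) this follows from (3.9) and $a+d=-v$. Under (b) it follows from (3.11) and (3.12). Together with (3.2) and (3.4), it gives

$$\Delta V_p\le-t\Big(c_0s^2+\delta|v|^2+\Big(\frac1\gamma-\frac t2\Big)|d|^2\Big),$$

which proves (3.7).

Under (a), the lower bound in (3.6) follows from $F\ge0$. Under (b), (3.5) gives $|z-p|^2\le|x-p|^2+\theta|a|^2$. As $m_T(z)\le\frac\lambda2|z-p|^2$, we get

$$2V_p(x)\ge(1-\theta\lambda)\big(|x-p|^2+\theta|a|^2\big),$$

where $1-\theta\lambda=\lambda(\delta+1/\gamma)>0$.

*Case 2: $\lambda>2$.* Put $\theta=1-2/\lambda>0$ and $E=-\theta F$. Under (a), relations (3.3), (3.4) and the first inequality of (3.9) give

$$\Delta V_p\le-t\Big(c_0s^2+\delta|a|^2+\Big(\frac1\lambda-\frac t2\Big)|d|^2\Big).$$

This proves (3.7), because $\lambda\bar w<2$ and $v=-a-d$. Also $2V_p(x)\ge(1-\theta\gamma)|x-p|^2$, with $1-\theta\gamma=\gamma(\delta+1/\lambda)>0$.

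Under (b), we use (3.12) instead and find

$$\Delta V_p\le-t\big(c_0s^2+\delta|a|^2+\ell(t)\big),$$

where, with $b$ and $d$ held fixed, $\ell$ is the affine function

$$\ell(\tau)=\Big(\frac1\lambda-\frac\tau2\Big)|d|^2+\theta\Big(|d|^2-\langle b,d\rangle+\frac\tau2|b|^2-\frac{\lambda\tau}2|d-b|^2\Big).$$

By (3.11),

$$\ell(0)\ge\frac{1-(\lambda-2)(\gamma-1)}{\lambda}|d|^2,$$

$$\ell(2/\lambda)=\theta\Big(\langle b,d\rangle+\Big(\frac1\lambda-1\Big)|b|^2\Big)\ge\theta\delta|b|^2\ge0.$$

The coefficient in the first bound is positive. This is clear if $\gamma\le1$, and otherwise it follows from $(\lambda-1)(\gamma-1)<1$. Therefore $\ell(t)\ge(1-\lambda\bar w/2)\ell(0)\ge c|d|^2$, which gives (3.7).

Finally, $m_T\ge0$ and $|a|\le\gamma|x-p|$ imply $2V_p(x)\ge(1-\theta\gamma^2)|x-p|^2$. Since $\gamma<\lambda/(\lambda-1)$, we have $\theta\gamma^2<\lambda(\lambda-2)/(\lambda-1)^2<1$. ∎

**Remark 3.1.** When $T$ is a projection, (3.10) is the regularized gap function of Fukushima (1992). Adding an objective function or a gap function to the squared distance is a known device for projected differential equations (Bolte, 2003; Xia, 2004). The weight $\theta$ is what yields the exact range for the discrete iteration.

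### 3.3. Asymptotic convergence

We use the following form of a lemma of Xu (2002).

**Lemma 3.3.** *Let $u_n\ge0$ and $u_{n+1}\le(1-t_n)u_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $u_n\to0$.*

**Proof of Theorem 2.1.** Take $p=x^*$, and consider $n$ so large that $w_n\le\bar w$. Write

$$V_n=V_p(x_n),\quad e_n=|x_n-p|,\quad r_n=r(x_n),\quad y_n=(1-w_n)x_n+w_nUx_n.$$

Then $x_{n+1}-y_n=\alpha_n(Cx_n-y_n)$. By (3.1), $|y_n-x_n|\le Kr_n$ and $|Cx_n-y_n|\le K(1+e_n)$. Expanding the square and applying (3.8) with $x=x_n$, we obtain

$$V_{n+1}-V_p(y_n)\le\alpha_n\langle x_n-p,Cx_n-x_n\rangle+K\alpha_nr_n(1+e_n)+K\alpha_n^2(1+e_n)^2.$$

The inner product is at most $-(1-\rho)e_n^2+\langle Cp-p,x_n-p\rangle$. By (3.7), $V_p(y_n)\le V_n-cw_nr_n^2$. Young's inequality, applied to the term containing $\alpha_nr_n$, now yields

$$V_{n+1}\le V_n-\frac c2w_nr_n^2+\alpha_n\Big(-(1-\rho)e_n^2+\langle Cp-p,x_n-p\rangle+K\frac{\alpha_n}{w_n}(1+e_n^2)\Big).\tag{3.13}$$

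By (3.6), we can choose $\sigma\in(0,1]$ with $\sigma V_n\le\frac12(1-\rho)e_n^2$. Since $\alpha_n/w_n\to0$, (3.13) gives $V_{n+1}\le(1-\sigma\alpha_n)V_n+K\alpha_n$ for large $n$. Hence $(V_n)$ and $(x_n)$ are bounded. Returning to (3.13), we get

$$V_{n+1}\le(1-\sigma\alpha_n)V_n+\alpha_nb_n,\qquad b_n=\langle Cp-p,x_n-p\rangle-\frac{cw_n}{2\alpha_n}r_n^2+o(1).$$

Suppose that $b_n\ge b_*>0$ along a subsequence. Along it, $r_n^2=O(\alpha_n/w_n)\to0$, and we may assume that $x_n\rightharpoonup\bar x$. Then $Ax_n\rightharpoonup A\bar x$ and $x_n-Gx_n\rightharpoonup\bar x$. Demiclosedness gives $\bar x\in\Gamma$. Therefore $b_*\le\langle Cp-p,\bar x-p\rangle\le0$, a contradiction. Thus $\limsup b_n\le0$. Lemma 3.3 gives $V_n\to0$, and so $x_n\to x^*$.

Now let $\alpha_n\equiv0$ and $w_n\equiv w>0$. By (3.6) and (3.7), $(x_n)$ is bounded, $r_n\to0$, and $V_p(x_n)$ converges for every $p\in\Gamma$. As above, all weak cluster points belong to $\Gamma$. If $p,p'$ are two of them, convergence of $V_p(x_n)-V_{p'}(x_n)$ implies convergence of $\langle x_n,p-p'\rangle$, because $E$ cancels. This forces $p=p'$. ∎

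## 4. Sharpness of the conditions

**Proof of Theorem 2.2.** Take $A=\sigma I$, where $\sigma$ is the prescribed norm. Given an operator $G$, define $S$ by $(I-S)(\sigma x)=Gx/(\mu\sigma)$. Then $G=\mu A^*(I-S)A$. Moreover, $S$ belongs to one of the three scales with constant $\kappa$ exactly when $I-G$ does with constant $\gamma$. It therefore suffices to construct $G$ and $T$. We identify $\mathbb R^2$ with $\mathbb C$.

*Step 1: scalar examples.* Suppose that $C=0$ and that $U$ is multiplication by a number $u$ with

$$2\,\mathrm{Re}(u-1)+w|u-1|^2>0.\tag{4.1}$$

Since $\alpha_n=o(w_n)$, for all large $n$ we have

$$|x_{n+1}|^2=(1-\alpha_n)^2\Big(1+w_n\big(2\,\mathrm{Re}(u-1)+w_n|u-1|^2\big)\Big)|x_n|^2\ge|x_n|^2.$$

On $\mathbb R$, the choices $(G,I-T)=(\gamma I,0)$, $(0,\lambda I)$ and $(\gamma I,\lambda I)$ give $u-1=-\gamma$, $-\lambda$ and $\gamma\lambda-\gamma-\lambda$. Each satisfies (4.1) when the corresponding inequality in (A) is strictly reversed. This proves (i). It also proves (ii) and (iii) when $w\gamma>2$ or $w\lambda>2$.

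*Step 2: a planar configuration.* In the remaining case $w\gamma\le2$, $w\lambda\le2$, and the scalar form

$$q_w(a,v)=\Big(\frac1\gamma-\frac w2\Big)a^2+\Big(\frac1\lambda-\frac w2\Big)v^2+(1-w)av$$

takes negative values. By continuity and homogeneity, there are reals $a_0,v_0$ with $q_w(a_0,v_0)<0$ and $a_0+v_0=1$. Put

$$h_-=\frac{a_0^2}\gamma-\frac{wa_0}2,\qquad h_+=v_0\Big(\frac w2-a_0\Big)-\frac{v_0^2}\lambda.$$

Then $h_--h_+=q_w(a_0,v_0)<0$. The diagonal coefficients of $q_w$ are nonnegative, so $a_0v_0<0$ and

$$h_+=-\Big(1-\frac w2\Big)a_0v_0-\Big(\frac1\lambda-\frac w2\Big)v_0^2\ge-q_w(a_0,v_0)>0.$$

For $h,h'\in(h_-,h_+)$ and $\varepsilon>0$, define

$$x^\circ=(1,\varepsilon w/2),\qquad a=(\varepsilon^2h,\varepsilon a_0),\qquad v=(-\varepsilon^2h',\varepsilon v_0),\qquad z=x^\circ-a.$$

For sufficiently small $\varepsilon$,

$$\begin{aligned}\langle a,x^\circ\rangle-|a|^2/\gamma&=\varepsilon^2(h-h_-)+O(\varepsilon^4)>0,\\ \langle v,z\rangle-|v|^2/\lambda&=\varepsilon^2(h_+-h')+O(\varepsilon^4)>0.\end{aligned}\tag{4.2}$$

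*Step 3: proof of (ii).* Choose $h<h'$. Let $G$ and $I-T$ be multiplication by the nonzero complex numbers $a/x^\circ$ and $v/z$. By (4.2), they have the required cocoercivity constants. The vector $d=Ux^\circ-x^\circ=(\varepsilon^2(h'-h),-\varepsilon)$ satisfies

$$2\langle d,x^\circ\rangle+w|d|^2\ge2\varepsilon^2(h'-h)>0.$$

Dividing by $|x^\circ|^2$ gives (4.1).

*Step 4: proof of (iii).* Choose $h=h'$. Put $k=z-v/\lambda$, and let $Q$ be the triangle with vertices $0,k,\bar k$. By (4.2), $\langle v,k\rangle>0$. Also $\langle v,k-\bar k\rangle=2\varepsilon^2h_+>0$. Hence $P_Qz=k$. The operator $T=I-\lambda(I-P_Q)$ belongs to $\mathcal P(\lambda)$, and

$$Tz=z-v=\big(1,-\varepsilon(1-w/2)\big),\qquad T\bar z=\overline{Tz}.$$

For $\tau>0$, let $\Omega=\{(1,\varepsilon\xi):\big||\xi|-w/2\big|\le\tau\}$. Define

$$Gx=\begin{cases}x-z,&x=(1,\varepsilon\xi)\in\Omega,\ \xi\ge0,\\ x-\bar z,&x=(1,\varepsilon\xi)\in\Omega,\ \xi<0,\\ \gamma x,&x\notin\Omega.\end{cases}$$

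If $\tau$ is small, (4.2) shows that $\langle Gx,x\rangle\ge|Gx|^2/\gamma$ everywhere and that $|G|$ is bounded away from zero on $\Omega$. In particular, $Gx_j\to0$ implies $x_j\to0$. Thus $I-G\in\mathcal D(\gamma)$ and $\Gamma=\{0\}$.

Take $C\equiv(1,0)$. If $x_n=(1,\varepsilon\xi_n)\in\Omega$, then $x_{n+1}=(1,\varepsilon\xi_{n+1})$ with

$$|\xi_{n+1}|=(1-\alpha_n)\big|w_n(1-w/2)-(1-w_n)|\xi_n|\big|.$$

If $w=0$, this gives $|\xi_{n+1}|\le\max\{w_n,|\xi_n|\}$. If $w>0$, it gives

$$\big||\xi_{n+1}|-w/2\big|\le(1-w_n)\tau+|w_n-w|+\alpha_n.$$

In either case $x_{n+1}\in\Omega$ once $n$ is large. An orbit started in $\Omega$ at a large index therefore remains there. ∎

## 5. Application to forward–backward splitting

In this section $M$ is a maximal monotone operator on $\mathcal H$, $J_{\mu M}=(I+\mu M)^{-1}$, and $B:\mathcal H\to\mathcal H$ is $\beta$-cocoercive. By a subdifferential we mean that of a proper, lower semicontinuous, convex function.

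### 5.1. One potential is sufficient

**Theorem 5.1.** *Suppose that $M+B$ has a zero, and that $M$ is a subdifferential or $B$ is a gradient.*

- *(i) If $\mu>0$, $w\in(0,1)$ and $w\mu<2\beta$, every orbit of (1.3) converges weakly to a zero of $M+B$.*
- *(ii) For every $\mu>0$, every solution of $\dot x=J_{\mu M}(x-\mu Bx)-x$ converges weakly to a zero of $M+B$.*

**Proof.** If $p,p'$ are zeros, monotonicity of $M$ gives $\langle Bp-Bp',p-p'\rangle\le0$. By cocoercivity, $B$ takes a single value $b_0$ on the set of zeros. Put

$$A=I,\qquad Sx=x-(Bx-b_0),\qquad Tx=J_{\mu M}(x-\mu b_0).$$

Then $\Gamma$ is the set of zeros, $U=J_{\mu M}\circ(I-\mu B)$, $S\in\mathcal C(1/\beta)$ and $T\in\mathcal C(1)$. If $B$ is a gradient, then $S\in\mathcal P(1/\beta)$. If $M=\partial g$, then $T$ is the proximity operator of $\mu(g+\langle b_0,\cdot\rangle)$, so $T\in\mathcal P(1)$. Condition (A) reduces to $w\mu<2\beta$, and Theorem 2.1 gives (i).

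For (ii), apply Lemma 3.2 with $w=0$. The vector field is Lipschitz and $V_p$ is locally Lipschitz. Letting $t\downarrow0$ in (3.7) therefore gives $\frac{d}{d\tau}V_p(x(\tau))\le-c\,r(x(\tau))^2$ almost everywhere. Hence $x$ and $\dot x$ are bounded. The function $r(x(\cdot))$ is Lipschitz and square integrable, so it tends to zero. We conclude as in the last paragraph of Section 3. ∎

The range in (i) cannot be enlarged: for $M=0$ and $B=I/\beta$, iteration (1.3) is $x_{n+1}=(1-w\mu/\beta)x_n$.

### 5.2. A characterization of subdifferentials

Theorem 2.2 concerns whole classes of operators. The next result applies to each individual operator.

**Theorem 5.2.**

- *(i) Suppose that $M$ is not a subdifferential, and let $\mu>0$. There is $\beta>0$ such that, for every sufficiently small $w>0$, some $\beta$-cocoercive $B$ makes (1.3) have a nonconstant periodic orbit.*
- *(ii) Suppose that $B$ is not a gradient. For every sufficiently large $\mu$ and every sufficiently small $w>0$, some maximal monotone $M$ makes (1.3) have a nonconstant periodic orbit.*

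*In both constructions $M+B$ has a unique zero.*

Thus $M$ is a subdifferential if and only if the conclusion of Theorem 5.1(i) holds for all cocoercive $B$ such that $M+B$ has a zero. The corresponding statement, with all maximal monotone $M$, characterizes gradients among cocoercive operators.

**Lemma 5.1.** *Let $\Phi:\mathcal H\to\mathcal H$ be cocoercive and not a gradient. There are $u_0\in\mathcal H$, $k>0$ and real-linear maps $\iota,D:\mathbb C\to\mathcal H$, with $\iota$ injective, such that*

$$\Phi(u_0+\iota\zeta)=\Phi(u_0)+D\zeta+o(|\zeta|),\qquad \langle D\zeta,\iota\zeta'\rangle=\mathrm{Re}\big((1-ik)\bar\zeta\zeta'\big).\tag{5.1}$$

**Proof.** A Lipschitz map from $\mathbb R^2$ into a Hilbert space is differentiable almost everywhere (Benyamini & Lindenstrauss, 2000, Chapter 6). We apply this to the restrictions of $\Phi$ to affine planes.

Suppose that, on every plane and at every point of differentiability, the derivative $D_0$ defines a symmetric form $f(e,e')=\langle D_0e,e'\rangle$ on the directions of that plane. By Green's formula for Lipschitz fields, the circulation of $\Phi$ around every triangle vanishes. Then $\Phi$ is the gradient of $x\mapsto\int_0^1\langle\Phi(tx),x\rangle\,dt$, contrary to assumption. So $f$ is nonsymmetric at some point $u_0$ of some plane.

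Cocoercivity gives $f(e,e)\ge c|D_0e|^2$. If $f(e,e)=0$ for some $e\ne0$, then $f(e,\cdot)=0$. Since the symmetric part of $f$ is positive semidefinite, also $f(\cdot,e)=0$. In dimension two this would make $f$ symmetric. Hence the symmetric part is positive definite.

Choose a basis $e_1,e_2$ that is orthonormal for the symmetric part, ordered so that $k=f(e_1,e_2)=-f(e_2,e_1)>0$. Then $\iota\zeta=(\mathrm{Re}\,\zeta)e_1+(\mathrm{Im}\,\zeta)e_2$ and $D=D_0\iota$ satisfy (5.1). ∎

**Proof of Theorem 5.2.** A nonexpansive gradient of a convex function is a proximity operator (Moreau, 1965). Under (i), therefore, $J_{\mu M}$ is not a gradient. Apply Lemma 5.1 to $\Phi=J_{\mu M}$ in case (i), and to $\Phi=B$ in case (ii).

Let $0<w<\min\{1,k/8\}$, and put

$$N=\Big\lfloor\frac{\pi k}{2w}\Big\rfloor,\qquad\varphi=\frac{2\pi}N,\qquad\omega=e^{-i\varphi},\qquad\chi=1+\frac{\omega-1}w,\qquad L=1+\frac8k.$$

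Then $4w/k\le\varphi\le8w/k\le1$, so $k\sin\varphi\ge2w$. Consequently,

$$\omega=1-w+w\chi,\qquad\max\{|\chi|,|\chi-1|\}\le L,\tag{5.2}$$

and

$$\mathrm{Re}\big((1-ik)\chi\big)=1-\frac{1-\cos\varphi+k\sin\varphi}{w}\le-1.$$

By (5.1),

$$-\langle D\zeta,\iota(\chi\zeta)\rangle\ge|\zeta|^2\qquad(\zeta\in\mathbb C).\tag{5.3}$$

Below, $\zeta=\omega^n-\omega^m$ with $n\not\equiv m\pmod N$. Only finitely many values of $\zeta$ occur.

*(i)* For $\varepsilon>0$ and $n\in\mathbb Z$, define the $N$-periodic sequences

$$z_n=u_0+\varepsilon\iota(\chi\omega^n),\qquad x_n=w\sum_{j\ge0}(1-w)^jJ_{\mu M}z_{n-1-j}.$$

Then $x_{n+1}=(1-w)x_n+wJ_{\mu M}z_n$. By (5.1) and (5.2),

$$x_n=J_{\mu M}u_0+\varepsilon D(\omega^n)+o(\varepsilon).$$

For small $\varepsilon$, (5.3) gives

$$\langle x_n-x_m,z_m-z_n\rangle\ge\tfrac12\varepsilon^2|\zeta|^2\ge\beta_0|z_n-z_m|^2,\qquad\beta_0=\frac1{2|\iota|^2L^2}.$$

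So $x_0,\dots,x_{N-1}$ are distinct, and the map $\Psi:x_n\mapsto-z_n$ is $\beta_0$-cocoercive. Equivalently, $I-2\beta_0\Psi$ is nonexpansive. By the Kirszbraun–Valentine extension theorem, $\Psi$ has a $\beta_0$-cocoercive extension to $\mathcal H$.

Set $B=(I+\Psi)/\mu$. This operator is strongly monotone and $\beta$-cocoercive, with $\beta=\mu\beta_0/(1+\beta_0)$ independent of $w$. Since $x_n-\mu Bx_n=z_n$, the sequence $(x_n)$ is an orbit of (1.3).

*(ii)* Let $\mu>|\iota|^2L^2$, and define

$$x_n=u_0+\varepsilon\iota(\omega^n),\qquad y_n=u_0+\varepsilon\iota(\chi\omega^n),\qquad v_n=\frac{x_n-y_n}\mu-Bx_n.$$

By (5.2), $x_{n+1}=(1-w)x_n+wy_n$. By (5.1)–(5.3), for small $\varepsilon$,

$$\langle v_n-v_m,y_n-y_m\rangle\ge\varepsilon^2\Big(1-\frac{|\iota|^2L^2}\mu\Big)|\zeta|^2+o(\varepsilon^2)>0.$$

Hence the finite set $\{(y_n,v_n-\nu y_n)\}$ is monotone for some $\nu>0$. Extend it to a maximal monotone operator $M_0$, and put $M=M_0+\nu I$. Then $v_n\in My_n$, so $J_{\mu M}(x_n-\mu Bx_n)=y_n$. Thus $(x_n)$ is a nonconstant periodic orbit of (1.3).

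In both cases $M+B$ is maximal monotone and strongly monotone, so it has exactly one zero. ∎

**Remark 5.1.** We have not decided the equality cases of (A) and (B), and we have not considered over-relaxation. The results identify the step-sizes that guarantee convergence. They do not assert that large step-sizes are faster.
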